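\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=2.2em}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\Et}{\mathbb E_t}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\epsopt}{\varepsilon^*}
\newcommand{\dLS}{\delta_{\rm LS}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{Robustness Margins of Nonlinear Least-Squares\\ Self-Tuning Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large a relative model error a self-tuning
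regulator based on nonlinear least squares tolerates in the worst case.
The plants have a scalar output, an additive input, linear growth, and
martingale noise with more than two moments. They depend, with Lipschitz
constant $L$, on a parameter in a compact set $\Theta\subset\R^d$.
First, if $\Theta$ is Jordan measurable with positive volume, the
worst-case stability margin is
$\exp\{-(\kappa_d+o(1))\vol(\Theta)L^d\}$ as $L\to\infty$, where
$\kappa_d$ is a packing constant and $\kappa_1=2/e$.
Second, for bias-free ReLU networks with input Lipschitz constant $\Lambda$,
acting on $k\ge2$ time-varying linear features, the logarithm of the
worst-case margin has order $-\Lambda^{k-1}$, with no loss from width or
depth. For a single neuron with its full weight set and at least five
output lags, the order is $-\Lambda^{k/2}$.
Finally, power-law weighting of the residuals raises the first margin to
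order $L^{-d/2}$. When the model may contain a measured scheduling signal,
no weighting computed from past data attains a better order. A related
example shows that the exponent $4/(d+2)$ in the known residual tracking
bound is sharp.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A self-tuning regulator fits a model to the recorded data and applies the
input that would be optimal if the fit were exact~\cite{aw}.
Li~\cite{li} recently proved that this certainty-equivalence (CE) scheme,
with nonlinear least squares (NLS) as the estimator, is stable and tracks
optimally for a broad class of nonlinear models with compact parameter sets.
Theorem~3 of that paper adds that, for Lipschitz parameterizations,
stability survives a model error of at most $\delta$ times the size of the
regressor, provided $\delta$ is below a threshold. Any use of approximate
models, such as neural networks, rests on this property.

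The threshold is not evaluated in~\cite{li}, and no converse is given.
The regulator might tolerate errors of several percent, or only errors
too small for any practical approximation. This paper asks: \emph{what is
the smallest model error that actually destabilizes the loop, and how much
of the answer is due to least squares?}

The answer comes from a simple mechanism. Least squares weights each
observation by its squared amplitude. Once the output has grown by a factor
$1/\delta$, fitting a relative error $\delta$ in the newest sample matters
more than all the evidence collected before the growth. Rejected models
then return. The loop can therefore diverge if the wrong models, each used
once, together amplify the output by $1/\delta$.

\subsection{Related work}

For exactly modeled linear plants, least-squares self-tuning is analyzed
in~\cite{guochen,guo95} and, with an unknown input gain, in~\cite{liu}.
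Nonlinear parameterizations are treated in~\cite{li} and, under
monotonicity conditions, in~\cite{zwz}. Small disturbances and unmodeled
dynamics have long been known to destabilize adaptive
controllers~\cite{egardt,rohrs}. For linear plants, remedies include
normalization, dead zones, and projection~\cite{plk,is,miller}.
Weighted least squares was introduced into self-tuning for other purposes
in~\cite{bercu,guo96}. Limits that apply to every feedback law are studied
in~\cite{xieguo}. The limits found here belong to the estimator, since a
search in the manner of~\cite{martensson} has margin one
(Remark~\ref{rem:one}). The closest earlier result is
\cite[Theorem~3]{li}, and the stability proof below refines its division
into a peak estimate and an energy estimate.

Several ideas are borrowed from learning theory. The error chains of
Section~\ref{sec:chains} are a variant of the eluder sequences
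of~\cite{rvr}. Spherical caps give long eluder sequences for a ReLU
neuron~\cite{lkfs}, and the cap count used below is an idea of
Dudley~\cite{dudley}. In static regression, least squares can prefer a large
error on a light set to a small error everywhere~\cite{ack}. The examples
here sustain this effect in closed loop, in a way that resembles the lower
bound for paging~\cite{st}.

\subsection{Main contributions and organization}

The following results are obtained for scalar-output plants with an additive
input, linear growth, and martingale noise with more than two moments.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For a Jordan measurable parameter set of positive volume, the
worst-case NLS margin is determined as $L\to\infty$, including the constant
in its exponent. The destabilizing plant is linear and of first order, and
it defeats every choice of approximate minimizers.
\item For bias-free ReLU networks, the margin is bounded below in terms of
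the input Lipschitz constant, uniformly in the architecture. This addresses
the trade-off raised in~\cite[Remark~7]{li}. With time-varying linear
features, the exponent is sharp in the worst case. The sharp exponent is
also found for a single neuron with at least five output lags.
\item When a scheduling signal is allowed, the best worst-case margin
obtainable by weighting the residuals from past data has order $L^{-d/2}$.
In addition, the residual term $\delta^{4/(d+2)}$ of~\cite[Theorem~3]{li}
cannot be improved.
\end{enumerate}

The model and the regulators are described in Sections~\ref{sec:form}
and~\ref{sec:alg}. Section~\ref{sec:results} states the results,
Section~\ref{sec:proofs} proves the stability assertions, and
Section~\ref{sec:concl} lists open points. Appendix~\ref{app:lower} contains
the counterexamples and Appendix~\ref{app:aux} the auxiliary proofs.

\section{Problem Formulation}\label{sec:form}

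\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, Lebesgue measure is $\vol$, and
$x_+=\max\{x,0\}$. A filtration $(\F_t)$ is fixed, $\Et$ denotes
expectation given $\F_t$, and a sequence is called predictable if its $t$th
term is $\F_t$-measurable. The constants $c,C>0$ are deterministic and may
vary between formulas. Constants implicit in $O(\cdot)$ as $T\to\infty$ may
depend on the sample path.

\subsection{System and assumptions}
For a fixed $p\ge1$, consider
\begin{equation}\label{eq:plant}
 y_{t+1}=f(\theta^*,Y_t,v_t)+u_t+\eta_t+w_{t+1},\qquad
 |\eta_t|\le\delta\zeta_t,\qquad t\ge0,
\end{equation}
where $Y_t=(y_t,\dots,y_{t-p+1})^\top$, $\zeta_t=1+\|Y_t\|_\infty$, and
$Y_0$ is deterministic. Here $\eta_t$ is the unmodeled dynamics and $v_t$ is
a measured scheduling signal. These variables and the reference $r_{t+1}$
are $\F_t$-measurable, and $|r_{t+1}|\le\bar r<\infty$. Without $v_t$,
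this is a special case of the perturbed system in~\cite{li}.

\begin{assumption}[Model]\label{ass:model}
The known set $\Theta\subset\R^d$ is compact and contains $\theta^*$.
The known function $f$ is Borel, $f(\theta,Y,v)/(1+\|Y\|_\infty)$ is
bounded, and
\begin{equation}\label{eq:lip}
 |f(\theta,Y,v)-f(\vartheta,Y,v)|
 \le L(1+\|Y\|_\infty)\|\theta-\vartheta\|,
 \qquad\theta,\vartheta\in\Theta.
\end{equation}
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The sequence $(w_t)$ is adapted, $\Et w_{t+1}=0$,
$\Et w_{t+1}^2=\sigma^2\ge0$, and $\sup_t\Et|w_{t+1}|^\beta<\infty$
almost surely for some $\beta>2$.
\end{assumption}

Both assumptions are in force throughout.

\subsection{Stability and tracking criteria}
Put
\[
 \En_T=\sum_{t<T}\zeta_t^2,\qquad W_T=\sum_{t<T}w_{t+1}^2,\qquad
 \mathcal J_T=\frac1T\sum_{t<T}(y_{t+1}-r_{t+1})^2 .
\]
The loop is \emph{stable} if $\En_T=O(T)$ almost surely. For the regulators
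below this is equivalent to $\sum_{t<T}(y_t^2+u_t^2)=O(T)$.
It is said to \emph{diverge} if, with probability at least $1/2$,
$\En_T$ grows at least exponentially.

\section{Adaptive Control Algorithms}\label{sec:alg}

Both regulators use the CE input
$u_t=r_{t+1}-f(\hat\theta_t,Y_t,v_t)$ with a predictable estimate
$\hat\theta_t\in\Theta$. Write
$e_{s+1}(\theta)=y_{s+1}-u_s-f(\theta,Y_s,v_s)$.

\medskip\noindent\textbf{Algorithm 1} (NLS~\cite{li}).
For a fixed tolerance $\epsopt\ge0$, select $\hat\theta_t$ with
\[
 Q_t(\hat\theta_t)\le\min_{\Theta}Q_t+\epsopt,\qquad
 Q_t(\theta)=\sum_{s<t}e_{s+1}(\theta)^2 .
\]

\noindent\textbf{Algorithm 2} (weighted NLS).
Select a minimizer $\hat\theta_t$ of $\sum_{s<t}a_{s,t}e_{s+1}(\theta)^2$.
The weights $a_{s,t}\ge0$, not all zero when $t\ge1$, are Borel functions of
the \emph{record} $(Y_0,(v_s,u_s,y_{s+1})_{s<t})$. These functions form a
\emph{weighting rule}, which may be designed for the given $f$.

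\medskip
Weighting rules include normalization, forgetting, sliding windows, and
dead zones that retain at least one sample. They cannot use the current
value $v_t$.

The \emph{margin} of a regulator for a model $f$ is the supremum of those
$\delta$ for which the loop is stable for all admissible $\theta^*$, $Y_0$,
signals $r,v,\eta,w$, and selections of the estimates. For Algorithm~1, all
tolerances are allowed and the margin is written $\dLS(f)$. Define
\[
 \dLS(\Theta,L)=\inf_f\dLS(f),\qquad
 \delta_{\rm W}(\Theta,L)=\inf_f\ \sup_{\text{rules}}\
 (\text{margin of Algorithm 2}),
\]
where $f$ ranges over the models satisfying Assumption~\ref{ass:model}.

\section{Main Results}\label{sec:results}

\subsection{Lemmas on error chains}\label{sec:chains}

Let $\mathcal H$ be the set of normalized error functions
\[
 h(\theta)=\frac{f(\theta,Y,v)-f(\theta^*,Y,v)}{1+\|Y\|_\infty},
\]
one for each pair $(Y,v)$. An \emph{$\epsilon$-chain} is a finite sequence
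of pairs $(h_i,\theta_i)\in\mathcal H\times\Theta$ with
\[
 |h_i(\theta_i)|\ge\tfrac12,\qquad
 |h_i(\theta_j)|\le\epsilon\quad(i<j).
\]
Thus each model errs on its own sample and fits all earlier ones.
The \emph{gain} of the chain is $\prod_i|h_i(\theta_i)|$.

\begin{lemma}[Stability criterion]\label{lem:crit}
Let $0<\epsilon\le1$, $N\ge4$, and $G,\bar h\ge1$. Suppose that
$|h|\le\bar h$ for all $h\in\mathcal H$, and that every $\epsilon$-chain has
length at most $N$ and gain at most $G$. Then the loop under Algorithm~1 is
stable whenever
\begin{equation}\label{eq:crit}
 \delta\le\frac{c_p\,\epsilon}{N\bar h^2G},
\end{equation}
where $c_p\in(0,1]$ depends only on $p$.
\end{lemma}

For distinct points $x_1,\dots,x_n\in\R^d$ and $i<n$, let
$d_i=\min_{j>i}\|x_i-x_j\|$. For a bounded set $X$, define
\begin{equation}\label{eq:Gamma}
 \Gamma(X)=\sup\Big\{\sum_{i<n}\log d_i:\ n\ge1,\
 x_1,\dots,x_n\in X\text{ distinct}\Big\}.
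\end{equation}

\begin{lemma}[The packing constant]\label{lem:kappa}
The limit $\kappa_d=\lim_{\ell\to\infty}\ell^{-d}\Gamma([0,\ell]^d)$ exists
in $(0,\infty)$, and $\kappa_1=2/e$. For every compact $\Theta$ of positive
volume,
\[
 \limsup_{L\to\infty}L^{-d}\Gamma(L\Theta)\le\kappa_d\vol(\Theta).
\]
\end{lemma}

\subsection{The margin of nonlinear least squares}

\begin{theorem}[Exact exponential rate]\label{thm:main}
Let $\Theta$ have positive volume and a boundary of measure zero.
For every $p\ge1$,
\begin{equation}\label{eq:main}
 \lim_{L\to\infty}\frac1{L^d}\log\frac1{\dLS(\Theta,L)}
 =\kappa_d\vol(\Theta).
\end{equation}
Moreover, let $0<\kappa<\kappa_d\vol(\Theta)$, let $L$ be sufficiently
large, and put $\delta=e^{-\kappa L^d}$. For any given noise and tolerance,
there is a continuous model $f(\theta,y_t)$, with no scheduling signal and
with $f(\theta^*,\cdot)=0$, for which Algorithm~1 applied to
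\begin{equation}\label{eq:linear}
 y_{t+1}=\delta y_t+u_t+w_{t+1}
\end{equation}
diverges under every selection of the estimates. The example uses a large
initial value and a reference that vanishes after the first step.
\end{theorem}

For instance, with a single parameter in $[0,1]$, the worst-case margin is
$\exp\{-(2/e+o(1))L\}$.

\begin{remark}[Feedback itself has margin one]\label{rem:one}
The dense search of~\cite{martensson} stabilizes~\eqref{eq:plant} for all
$\delta<1$. List a countable dense subset of $\Theta$, repeating each point
infinitely often, and let $\tau_1=0$. From time $\tau_j$, use the $j$th entry
as the estimate. Let $\tau_{j+1}$ be the first $t>\tau_j$ with
$\En_{t+1}>jt\En_{\tau_j+1}$. Fix an entry $\theta$ with
$\rho=\delta+L\|\theta-\theta^*\|<1$. While it is used,
$|y_{t+1}|\le\rho\|Y_t\|_\infty+1+\bar r+|w_{t+1}|$. Since $W_t=O(t)$, this
gives $\En_{t+1}\le Kt\En_{\tau_j+1}$ with a finite random $K$ independent
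of $j$. Hence switching stops and the loop is stable. For $\delta=1$ and
$w\equiv0$, a suitable sign in $\eta_t=\pm\zeta_t$ forces
$|y_{t+1}|\ge1+|y_t|$ under any feedback.
\end{remark}

\subsection{Neural network models}

Fix $k\ge2$. A \emph{network model} has the form
$f(\theta,Y,v)=\Psi_\theta(vY)$. Here $\Psi_\theta:\R^k\to\R$ is a ReLU
network without biases, with a fixed architecture and weights $\theta$ in a
compact set. The scheduling value $v$ is any $k\times p$ matrix with
$\|vY\|\le\|Y\|_\infty$ for all $Y$. A constant $v_t$ gives an ordinary
autoregressive network. Assumption~\ref{ass:model} holds for some $L$ by
induction over the layers.

\begin{theorem}[Margins of ReLU networks]\label{thm:net}
The following hold for all sufficiently large $\Lambda$. The constants and
the lower limit on $\Lambda$ depend only on $k$ and $p$, and in
\textup{(ii)} also on $n$.
\begin{enumerate}[label=\textup{(\roman*)}]
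\item If every $\Psi_\theta$ is $\Lambda$-Lipschitz in its input, then
$\dLS(f)\ge\exp(-C\Lambda^{k-1})$. Some such model, with a finite weight set,
has $\dLS(f)\le\exp(-c\Lambda^{k-1})$.
\item Let $p\ge2n+3$, and consider the full family of width $n$,
\begin{equation}\label{eq:shallow}
 \Psi_\theta(x)=\sum_{i=1}^nc_i(b_i^\top x)_+,\qquad
 |c_i|\le1/n,\quad\|b_i\|\le\Lambda .
\end{equation}
Then $\dLS(f)\le\exp(-c\Lambda^{k/2})$. Divergence occurs with zero
reference, periodic $v_t$, and a periodic linear plant, under every
selection of the estimates.
\item For~\eqref{eq:shallow} with $n=1$,
$\dLS(f)\ge\exp(-C\Lambda^{k/2})$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent in (ii) is sharp if $n=1$ or $k=2$. By (i), a network can be
enlarged to reduce its approximation error while its margin stays above a
fixed level, provided its input Lipschitz constant is kept bounded.
The exponential smallness is caused by the activation. For the linear
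family $\theta^\top x$, $\|\theta\|\le\Lambda$, the margin is at least
$\Lambda^{-C}$; see Step~3 of Section~\ref{sec:netproof}.
\end{remark}

\subsection{Weighted least squares and the residual tracking error}

\begin{theorem}[The best weighting]\label{thm:weights}
Let $\Theta$ have nonempty interior. There are constants $c_1,c_2,C>0$,
depending only on $\Theta$ and $p$, such that for all sufficiently large $L$
the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With $\alpha=c_1L^{-d}$ and $a_{s,t}=\En_{s+1}^{\alpha-1}$,
Algorithm~2 gives a stable loop for every model and every
$\delta\le c_2L^{-d/2}$. If $\delta=0$, then $\mathcal J_T\to\sigma^2$
almost surely.
\item There are a model $f=F(\theta,v_t)y_t$ with $F(\theta^*,\cdot)=0$ and
a number $\delta\le CL^{-d/2}$ with the following property. For every
weighting rule, every Borel selection of minimizers from the record, and
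every noise, Algorithm~2 applied to~\eqref{eq:linear} diverges for some
initial value, reference, and predictable scheduling signal.
\end{enumerate}
In particular, $c_2L^{-d/2}\le\delta_{\rm W}(\Theta,L)\le CL^{-d/2}$.
\end{theorem}

Below its threshold, \cite[Theorem~3]{li} gives
$\limsup_T\mathcal J_T\le\sigma^2+C\delta^{4/(d+2)}$. The next result is
stated in the setting of that theorem, where past inputs may be regressors.
It needs no external scheduling signal.

\begin{proposition}[Sharpness of the residual term]\label{prop:res}
For every $d\ge1$, there are $c>0$ and a bounded Borel function $F$,
$1$-Lipschitz in $\theta\in[0,1]^d$, with the following property.
For all small $\delta$ and every noise, the plant
$y_{t+1}=F(\theta^*,u_{t-1})+u_t+\eta+w_{t+1}$ satisfies
\[
 \liminf_{T\to\infty}\mathcal J_T\ge\sigma^2+c\,\delta^{4/(d+2)}
 \quad\text{a.s.}
\]
for some constant $\eta\in(0,\delta]$, some reference bounded by two, and
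some selection of exact minimizers in Algorithm~1.
\end{proposition}

The CE input in this example is bounded, so the inversion and minimum-phase
conditions of~\cite{li} hold.

\section{Proofs}\label{sec:proofs}

Let $h_t\in\mathcal H$ correspond to $(Y_t,v_t)$, and put
\[
 \Delta_t=\zeta_th_t(\hat\theta_t),\qquad g_t=|h_t(\hat\theta_t)|,\qquad
 \nu_t=1+\bar r+|w_{t+1}|.
\]
The closed loop is
\begin{equation}\label{eq:loop}
 y_{t+1}=r_{t+1}-\Delta_t+\eta_t+w_{t+1}.
\end{equation}
Almost surely, $W_T/T\to\sigma^2$ and $\max_{t\le T}w_t^2=o(T)$
\cite[Lemma~3]{li}. If $(c_t)$ is predictable and $(\xi_t)$ is a martingale
difference sequence with bounded conditional variances, then
\cite[Lemma~2]{laiwei}
\begin{equation}\label{eq:mart}
 \sum_{t<T}c_t\xi_{t+1}=o\Big(\sum_{t<T}c_t^2\Big)+O(1)\quad\text{a.s.}
\end{equation}
Comparison of volumes shows that a $g$-separated subset $X'$ of a set of
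diameter $S\ge g$ in $\R^d$ satisfies
\begin{equation}\label{eq:pack}
 |X'|\le(3S/g)^d .
\end{equation}
Lemma~\ref{lem:kappa} and the next three lemmas are proved in
Appendix~\ref{app:aux}.

\begin{lemma}[Historical error]\label{lem:hist}
Let $a_s\in(0,1]$ be predictable, with
$Z_T=\sum_{s<T}a_s\zeta_s^2\to\infty$. If $\hat\theta_t$ minimizes
$\sum_{s<t}a_se_{s+1}(\theta)^2$ up to a fixed tolerance, then
\[
 \max_{t\le T}\sum_{s<t}a_s\zeta_s^2h_s(\hat\theta_t)^2
 \le(4\delta^2+o(1))Z_T\quad\text{a.s.}
\]
\end{lemma}

\begin{lemma}[Energy]\label{lem:energy}
If $\delta\le1/4$, there are $V_t$ and a constant $C_p\ge1$, depending only
on $p$, such that $\En_{t+1}\le V_t\le C_p\En_{t+1}$ and
\[
 V_{t+1}\le V_t+C_p\big(\nu_t^2+\Delta_t^2\one_{\{g_t\ge1/2\}}\big).
\]
\end{lemma}

\begin{lemma}[Deletion]\label{lem:del}
Let $I$ be a finite set of times and $0\le\mu_s\le\bar\mu$. Suppose that
$\sum_{s\in I,\,s<t}\mu_sh_s(\hat\theta_t)^2\le B$ for each $t\in I$.
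For every $\epsilon>0$ there is $I'\subset I$ such that
$|h_s(\hat\theta_t)|\le\epsilon$ for all $s<t$ in $I'$, and
\[
 \sum_{s\in I}\mu_s\le|I'|\,(\bar\mu+B/\epsilon^2).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:crit}}
\begin{proof}
Condition~\eqref{eq:crit} implies $\delta\le1/N\le1/4$. Fix $T$ and put
\[
 B_T=\max_{t\le T}\sum_{s<t}\zeta_s^2h_s(\hat\theta_t)^2,\qquad
 H=\max\Big\{\zeta_0,\ \sqrt{B_T}/\epsilon,\ N\max_{t<T}\nu_t\Big\}.
\]

\textit{Step 1: the peak.}
By~\eqref{eq:loop},
$\zeta_{t+1}\le\max\{\zeta_t,(g_t+\delta)\zeta_t+\nu_t\}$.
If $t<T$ and $\zeta_t\le H$, then $\zeta_{t+1}\le2\bar hH$.
Consider the times $t<T$ with $\zeta_{t+1}>\zeta_t>H$. At these times,
\[
 1<\zeta_{t+1}/\zeta_t\le g_t+2/N,\qquad\text{so}\qquad
 g_t>\tfrac12,\quad\zeta_{t+1}/\zeta_t\le(1+4/N)g_t .
\]
For two such times $s<t$, one has
$|h_s(\hat\theta_t)|\le\sqrt{B_T}/\zeta_s\le\epsilon$. These times therefore
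form an $\epsilon$-chain, and their growth factors multiply to at most
$e^4G$. Consequently,
\begin{equation}\label{eq:peak}
 \max_{t\le T}\zeta_t^2\le(2e^4\bar hGH)^2
 \le C\bar h^2G^2\epsilon^{-2}B_T+o(T).
\end{equation}
This step holds for any sequence of estimates.

\textit{Step 2: the energy.}
Apply Lemma~\ref{lem:del} with $I=\{t<T:g_t\ge1/2\}$ and
$\mu_t=\zeta_t^2$. The set $I'$ is an $\epsilon$-chain, so
\[
 \sum_{t\in I}\Delta_t^2
 \le\bar h^2N\Big(\max_{t<T}\zeta_t^2+\epsilon^{-2}B_T\Big)
 \le CN\bar h^4G^2\epsilon^{-2}B_T+o(T).
\]
Lemma~\ref{lem:energy}, and Lemma~\ref{lem:hist} with $a_s=1$, now give
\[
 \En_T\le O(T)+CC_pN\bar h^4G^2\epsilon^{-2}(4\delta^2+o(1))\En_T .
\]
If $c_p$ is small enough, the coefficient of $\En_T$ on the right is
eventually at most $1/2$. Hence $\En_T=O(T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
\begin{proof}
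For large $L$, take $\bar h=L\diam\Theta$, $N=(12\bar h)^d$, and
$\epsilon=1/N$. Given an $\epsilon$-chain of length $n$, put
$x_i=L\theta_i$. By~\eqref{eq:lip},
$|h_i(\theta_i)|\le\epsilon+\|x_i-x_j\|$ for all $j>i$. Thus
$|h_i(\theta_i)|\le d_i+\epsilon$ and $d_i\ge1/4$ for $i<n$.
By~\eqref{eq:pack}, $n\le N$. The gain is at most
\[
 \bar h\prod_{i<n}(d_i+\epsilon)
 \le\bar h(1+4/N)^N\prod_{i<n}d_i\le e^4\bar h\,e^{\Gamma(L\Theta)}.
\]
Lemma~\ref{lem:crit} yields
$\log(1/\dLS(\Theta,L))\le\Gamma(L\Theta)+O(\log L)$. By
Lemma~\ref{lem:kappa}, the upper limit in~\eqref{eq:main} is at most
$\kappa_d\vol(\Theta)$. The divergence assertion, proved in
Appendix~\ref{app:main}, gives the matching lower limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:net}}\label{sec:netproof}
\begin{proof}
The upper bounds on the margin are proved in Appendices~\ref{app:net}
and~\ref{app:labels}. For the lower bounds, let $\Lambda\ge32$,
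$\epsilon=1/\Lambda$, and $\bar h=2\Lambda$. An $\epsilon$-chain is described
by points $x_i$ in the unit ball of $\R^k$, with $h_i(\theta_j)=E_j(x_i)$.
Here $E_j=\Psi_{\theta_j}-\Psi_{\theta^*}$ is positively homogeneous and
$2\Lambda$-Lipschitz. For $1/2\le g\le\bar h$, let $N(g)$ count the members
with $|E_j(x_j)|\ge g$. The chain has length $N(1/2)$, and the logarithm of
its gain is at most $\int_1^{\bar h}N(g)\,dg/g$. By Lemma~\ref{lem:crit},
it suffices to prove
\begin{equation}\label{eq:counts}
 N(g)\le C(\Lambda/g)^{k-1}\ \text{ in (i)},\qquad
 N(g)\le C(\Lambda/g)^{k/2}+C\log\Lambda\ \text{ in (iii)}.
\end{equation}

\textit{Step 1: arbitrary architecture.}
Put $z_j=x_j/\|x_j\|_\infty$. Group the counted members by a face of
$[-1,1]^k$ containing $z_j$, and by the integer $l\ge0$ with
$2^{-l-1}<\|x_j\|_\infty\le2^{-l}$. Let $\gamma=2^lg/(4\Lambda)$.
For $i<j$ in one group,
\[
 |E_j(z_j)|\ge2^lg,\qquad|E_j(z_i)|\le2^{l+1}\epsilon\le2^lg/2 .
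\]
The first inequality shows that $\gamma\le\sqrt k$ for a nonempty group.
Together they give $\|z_i-z_j\|\ge\gamma$. A group therefore has at most
$C\gamma^{1-k}$ members. Summation over $l$ and the faces proves the first
bound in~\eqref{eq:counts}.

\textit{Step 2: one neuron, small true output.}
Write $\Psi_{\theta_j}(x)=c_j(b_j^\top x)_+$, and retain only the members
with $|\Psi_{\theta^*}(x_j)|\le2\epsilon$. For $i<j$ in one group,
$|c_j|b_j^\top x_j\ge g-2\epsilon$ and $|c_j|b_j^\top x_i\le3\epsilon$.
Hence
\[
 |c_j|b_j^\top(z_j-z_i)\ge2^l(g-8\epsilon)\ge2\Lambda\gamma .
\]
There is thus a unit vector $\xi_j$, parallel to the face, with
$\xi_j^\top(z_j-z_i)\ge\gamma$ for all earlier $i$ in the group.
In the hyperplane of the face, the cap
\[
 \{z:\|z-z_j\|\le1,\ \xi_j^\top(z-z_j)>1-\gamma\}
\]
misses the unit balls about the earlier $z_i$. The caps are therefore
disjoint. They lie in a bounded region, and each has $(k-1)$-dimensional
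volume at least $c\gamma^{k/2}$. A group has at most $C\gamma^{-k/2}$
retained members, and their total number is at most $C(\Lambda/g)^{k/2}$.

\textit{Step 3: one neuron, large true output.}
Let $i<j$ be members with $|\Psi_{\theta^*}|>2\epsilon$ at their points.
Since $|E_j(x_i)|\le\epsilon$, both neurons are active at $x_i$, and
$c_jc^*>0$. The vector $\beta_j=c_jb_j-c^*b^*$ then satisfies
\[
 \|\beta_j\|\le2\Lambda,\qquad|\beta_j^\top x_i|\le\epsilon,\qquad
 |\beta_j^\top x_j|\ge|E_j(x_j)|\ge\tfrac12 .
\]
Discard the first such member and renumber the others from one.
Following the determinant argument of~\cite{laiwei}, put
$P_j=\Lambda^{-2}I+\sum_{i<j}x_ix_i^\top$. For $j\le\Lambda^2$, one has
$\beta_j^\top P_j\beta_j\le5$, so
$x_j^\top P_j^{-1}x_j\ge(\beta_j^\top x_j)^2/5$. The first $m\le\Lambda^2$
members therefore satisfy
\begin{equation}\label{eq:det}
 (21/20)^m\le\prod_{j\le m}\Big(1+\frac{(\beta_j^\top x_j)^2}5\Big)
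 \le\frac{\det P_{m+1}}{\det P_1}\le(1+\Lambda^4)^k .
\end{equation}
For large $\Lambda$, there are at most $C\log\Lambda$ such members.
This proves~\eqref{eq:counts}.

For the linear family, \eqref{eq:det} applies to the whole chain.
Since $|x|\le(1+x^2/5)^2$, its gain is at most $(1+\Lambda^4)^{2k}$, and
Lemma~\ref{lem:crit} gives a margin of at least $\Lambda^{-C}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}
\begin{proof}
Part (ii) is proved in Appendix~\ref{app:labels}. For (i), let
$0<\alpha\le1$ be chosen later, and assume $\delta^2\le\alpha/(8eC_p)$.
Put $\bar h=L\diam\Theta$ and $\omega_s=\zeta_s^2/\En_{s+1}\le1$.
The weights $a_s=\En_{s+1}^{\alpha-1}$ satisfy
\begin{equation}\label{eq:Z}
 \En_T^\alpha\le Z_T\le\int_0^{\En_T}x^{\alpha-1}\,dx=\En_T^\alpha/\alpha .
\end{equation}

\textit{Step 1: a window of large growth.}
Suppose that $V_T/T$ is unbounded on a path where the almost-sure estimates
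above hold. There are then arbitrarily large $T$ with
\[
 U:=e^{-1/\alpha}V_T>\max\Big\{V_0,\ C_p\sum_{t<T}\nu_t^2\Big\}.
\]
Let $\tau\in[1,T]$ be the first time with $V_\tau>U$.
Lemma~\ref{lem:energy} gives $V_\tau\le(2+C_p\bar h^2)U$, and
$V_s\ge\En_{s+1}\ge U/C_p$ for $s\ge\tau$. Summing the logarithms of
$V_{s+1}/V_s$ over the window yields
\begin{equation}\label{eq:window}
 \frac1\alpha\le\log(2+C_p\bar h^2)+C_p
 +\sum_{\tau\le s<T,\ g_s\ge1/2}\log(1+C_pg_s^2\omega_s).
\end{equation}
Within the window,
$a_s\zeta_s^2=\omega_s\En_{s+1}^\alpha\ge\omega_s\En_T^\alpha/(eC_p)$.
For large $T$, Lemma~\ref{lem:hist} and~\eqref{eq:Z} therefore give
\begin{equation}\label{eq:norm}
 \sum_{\tau\le s<t}\omega_sh_s(\hat\theta_t)^2
 \le eC_p(4\delta^2+o(1))/\alpha\le1,\qquad t\le T.
\end{equation}

\textit{Step 2: the growth is at most $CL^d$.}
For $g\in\{\frac12,1,2,4,\dots\}$ with $g\le\bar h$, let
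$I_g=\{s\in[\tau,T):g\le g_s<2g\}$. By~\eqref{eq:norm}, Lemma~\ref{lem:del}
applies with $\mu_s=\min\{\omega_s,g^{-2}\}$, $B=1$, and $\epsilon=g/2$.
The estimates indexed by $I'$ are $g/(2L)$-separated,
so~\eqref{eq:pack} gives
\[
 \sum_{s\in I_g}\min\{g^2\omega_s,1\}\le5|I'|\le C(L/g)^d .
\]
For $s\in I_g$, one has
$\log(1+C_pg_s^2\omega_s)\le C\log(2+g)\min\{g^2\omega_s,1\}$.
The series $\sum_gg^{-d}\log(2+g)$ over dyadic $g$ converges.
Thus~\eqref{eq:window} implies $1/\alpha\le C_1L^d$, where $C_1\ge1$ depends
only on $\Theta$ and $p$. The choice $\alpha=(2C_1L^d)^{-1}$ gives a
contradiction, so the loop is stable.

\textit{Step 3: optimal tracking for $\delta=0$.}
Since $a_s\ge\En_T^{\alpha-1}$ for $s<T$, Lemma~\ref{lem:hist}
and~\eqref{eq:Z} show that the unweighted error $B_T$ is $o(T)$.
By~\eqref{eq:peak}, with the chain bounds of Section~\ref{sec:mainproof},
$\max_{t\le T}\zeta_t^2=o(T)$. For fixed $g>0$, apply Lemma~\ref{lem:del}
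to $I=\{t<T:g_t\ge g\}$ with $\mu_t=\zeta_t^2$ and $\epsilon=g/2$.
The size of $I'$ is bounded, so $\sum_{t\in I}\zeta_t^2=o(T)$ and
$\sum_{t<T}\Delta_t^2\le g^2\En_T+o(T)$. As $g$ is arbitrary,
$\sum_{t<T}\Delta_t^2=o(T)$. Equations~\eqref{eq:loop} and~\eqref{eq:mart}
give $\mathcal J_T\to\sigma^2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For the additive-input plants studied here, the worst-case margin is
exponentially small in $L^d$ for ordinary least squares, of order $L^{-d/2}$
for the best weighting, and equal to one for unrestricted feedback.
For bias-free ReLU networks, a bound on the input Lipschitz constant
guarantees a margin that is uniform in width and depth.

The value of $\kappa_d$ for $d\ge2$ remains open, as does the exact exponent
for~\eqref{eq:shallow} when $n\ge2$ and $k\ge3$. The counterexamples in
Theorems~\ref{thm:net} and~\ref{thm:weights} use a scheduling signal.
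Whether it can be removed is not settled here.

\appendix
\section{Closed-loop counterexamples}\label{app:lower}

\subsection{Divergence in Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textit{Step 1: a periodic sequence of parameters.}
Take $\ell$ large and $R=\sqrt\ell\ge2$. Choose a sequence in $[0,\ell]^d$
that attains $\Gamma([0,\ell]^d)$ to within one. Deleting a point with
$d_i\le1$ does not decrease the sum in~\eqref{eq:Gamma}, so all $d_i$ may be
assumed to exceed one. Drop the last point, and give each remaining point
the radius $\rho_i=\min\{d_i,R\}$. By~\eqref{eq:pack},
\[
 \sum_i\log(d_i/\rho_i)=\int_R^\infty|\{i:d_i>g\}|\,\frac{dg}g
 \le C(\ell/R)^d=o(\ell^d).
\]
Let $\gamma_i=(1-2\epsilon)(\rho_i-2\epsilon)$ and
$\Sigma=\sum_i\log\gamma_i$. Fix first $\ell$ and then $\epsilon\in(0,1/8]$
so that
\[
 \gamma_i>\frac{1+\epsilon}{1-\epsilon}\ \text{ for all }i,\qquad
 \frac{\vol(\Theta)\,\Sigma}{(\ell+R)^d}>\kappa .
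\]
The set $L\Theta$ contains $M+1$ translates of $[0,\ell]^d$ at mutual
distance at least $R$, where $M\sim\vol(\Theta)L^d/(\ell+R)^d$. Hence
\begin{equation}\label{eq:small}
 e^{-(M-1)\Sigma}=o(\delta)\qquad(L\to\infty).
\end{equation}
Take $L$ so large that $M\ge2$ and $\delta\le\epsilon^2$. Place $L\theta^*$
in one cube and a copy of the sequence in each of the others. List the
copies cube by cube, and repeat the list periodically. This defines
$x_t,\rho_t,\gamma_t$ for $t\ge1$. For $A_0>0$, put $A_1=2A_0$ and
$A_{t+1}=\gamma_tA_t$.

\textit{Step 2: the model.}
Set $\varphi_0=0$ and, for $t\ge1$,
\[
 \varphi_t(\theta)=\min\Big\{1,
 \frac{(\rho_t-\epsilon-\|L\theta-x_t\|)_+}{\rho_t-2\epsilon}\Big\},\qquad
 \chi_t(\theta)=\Big(1-\frac{\|L\theta-x_t\|}\epsilon\Big)_+ .
\]
Then $\chi_t>0$ implies $\varphi_t=1$. Also $\varphi_t\chi_{t+1}=0$, because
$\|x_{t+1}-x_t\|\ge\rho_t$. The intervals
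$I_t=[(1-\epsilon)A_t,(1+\epsilon)A_t]$ are disjoint. Define
\[
 f(\theta,y)=-A_{t+1}\varphi_t(\theta)+\delta A_t\chi_{t+1}(\theta),
 \qquad y\in I_t,\ t\ge0 .
\]
Put $f=0$ for $y\le0$, and interpolate linearly in $y$ across the gaps.
On $I_t$, the Lipschitz constant in $\theta$ is at most
$LA_t(1-2\epsilon+\delta/\epsilon)\le Ly$, and $|f|\le2Ry$.
Interpolation preserves both bounds. Thus Assumption~\ref{ass:model} holds,
and $f(\theta^*,\cdot)=0$.

\textit{Step 3: the trajectory.}
Take $\eta_t=\delta y_t$, $y_0=A_0$, $r_1=A_1$, and $r_t=0$ for $t\ge2$.
Choose $A_0$ so large that $\delta^2A_0^2>4\epsopt$ and that the event
\[
 |w_{t+1}|\le\delta A_t/8\quad\text{for all }t\ge0
\]
has probability at least $1/2$. Chebyshev's inequality allows this, since
$A_t$ grows geometrically. On this event, $y_t\in I_t$ for all $t$, as the
following induction shows.

If $y_s\in I_s$, then $z_s=\delta y_s+w_{s+1}$ lies between
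$\frac34\delta A_s$ and $\frac54\delta A_s$. In particular
$|y_1-A_1|\le\frac54\delta A_0$, so $y_1\in I_1$ for any $\hat\theta_0$.
Let $t\ge1$ and suppose $y_s\in I_s$ for $s\le t$. Sample $s$ contributes
$f(\theta,y_s)^2-2z_sf(\theta,y_s)$ to
$q_t(\theta)=Q_t(\theta)-Q_t(\theta^*)$. There are three cases.
\begin{itemize}
\item If $\varphi_s(\theta)>0$, the contribution lies between
$A_{s+1}^2\varphi_s(\theta)^2$ and $2A_{s+1}^2$.
\item If $\chi_{s+1}(\theta)>0$, it is at least $-2\delta^2A_s^2$.
It is at most $-\delta^2A_s^2/2$ when $\chi_{s+1}(\theta)=1$.
\item Otherwise it is zero.
\end{itemize}

Suppose $\chi_t(\theta)=0$. A negative contribution can then occur only at a
time $s\le t-2$. It is followed by a contribution of at least $A_{s+2}^2$,
because $\varphi_{s+1}(\theta)=1$. Hence $q_t(\theta)\ge0$.

Now take $\theta=x_t/L$. Each $\chi_{s+1}(\theta)$ is zero or one.
If $s<t$ and $\varphi_s(\theta)>0$, then $s$ belongs to an earlier visit to
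the cube of $x_t$. All other cubes have been visited in between, so
$A_{s+1}\le e^{-(M-1)\Sigma}A_t$. Since $A_t\le RA_{t-1}$,
\eqref{eq:small} gives, for large $L$,
\[
 q_t(x_t/L)\le-\tfrac12\delta^2A_{t-1}^2
 +C_\epsilon e^{-2(M-1)\Sigma}A_t^2
 \le-\tfrac14\delta^2A_{t-1}^2<-\epsopt .
\]

Every admissible estimate therefore has $\chi_t(\hat\theta_t)>0$.
It follows that $f(\hat\theta_t,y_t)=-A_{t+1}$ and
$y_{t+1}=A_{t+1}+z_t\in I_{t+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:net}(ii)}\label{app:net}
\begin{proof}
A very small perturbation will occupy all $n$ breakpoints of the network
and force a steep extrapolation. Let $\theta^*=0$, $r_t=0$,
$K=32n(n+5)\sqrt{2n+3}$, and $\gamma=16K/\Lambda$.

\textit{Step 1: a periodic sequence of half-spaces.}
Choose at least $c\gamma^{-(k-2)/2}$ unit vectors $\xi\in\R^{k-1}$ with
nonnegative coordinates and pairwise inner products at most $1-2\gamma$.
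Use the levels $\rho=\frac12,\frac12+\gamma,\dots$ with $\rho+\gamma\le1$.
List all pairs $(\xi,\rho)$ in order of increasing level. Their number is
$J\ge c\Lambda^{k/2}$. Append the same list with $-\xi$ in place of $\xi$,
and repeat periodically to obtain $(\xi_j,\rho_j)$, $j\ge0$. Then
\begin{equation}\label{eq:half}
 (\rho_i+s)\,\xi_j^\top\xi_i\le\rho_j
 \qquad(j-J\le i<j,\quad0\le s\le\gamma).
\end{equation}
For an index $i$ from the opposite list, the left side is nonpositive.
For a lower level, it is at most $\rho_i+\gamma\le\rho_j$. For the same
level, it is at most $(\rho_j+\gamma)(1-2\gamma)\le\rho_j$.

\textit{Step 2: the signals.}
Put $\varsigma=K^{-J}$, $\mu=\Lambda\varsigma/(4n)$, and
\[
 \psi(s)=\frac\Lambda{4n}\sum_{i=1}^n\big(s-(2i-1)\varsigma\big)_+,\qquad
 x_j(s)=\tfrac12\big(1,(\rho_j+s)\xi_j\big)\in\R^k .
\]
For large $\Lambda$, $(2n+1)\varsigma\le\gamma/2$ and $\mu\le1$.
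Round $j$ starts at $\tau_j=(2n+3)j$. The output $A_j=y_{\tau_j}$ is a
coordinate of $Y_t$ throughout the round. At time $t=\tau_j+i$, use a matrix
$v_t$ with one nonzero column, and a perturbation $\eta_t$, such that
\[
 (v_tY_t,\ \eta_t)=
 \begin{cases}
 \big(A_jx_j(i\varsigma),\ -A_j\psi(i\varsigma)\big),&0\le i\le2n+1,\\
 \big(A_jx_j(\gamma),\ 0\big),&i=2n+2.
 \end{cases}
\]
Both are linear in $Y_t$ with periodic coefficients. The perturbation has
size
\[
 \delta=\psi((2n+1)\varsigma)=n(n+1)\mu\le\exp(-c\Lambda^{k/2}).
\]
By Markov's inequality, if $A_0$ is large, then with probability at least
$1/2$,
\begin{equation}\label{eq:quiet}
 2\sqrt{W_{\tau_{j+1}}}+\sqrt{\epsopt}\le\mu K^jA_0/16
 \quad\text{for all }j\ge0 .
\end{equation}
It remains to prove $A_{j+1}\ge KA_j$ on this event. Assume this inequality
for all earlier rounds, and let $t=\tau_j+2n+2$.

\textit{Step 3: every estimate fits the current round.}
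Let $\theta$ have the weights $c_i=-1/n$ and
$b_i=\frac\Lambda2\big(-\rho_j-(2i-1)\varsigma,\ \xi_j\big)$.
This network reproduces $\eta$ exactly at the first $2n+2$ steps of round
$j$. By~\eqref{eq:half}, it vanishes in the preceding $J$ rounds. In any
older round $i$, its magnitude is at most $\Lambda A_i$. With Euclidean
norms taken over the samples before $t$,
\[
 \|f(\theta)-\eta\|
 \le2\sqrt{2n+3}\,\big(\delta+\Lambda K^{-J}\big)A_j/K=\mu A_j/16 .
\]
Since $Q_t(\cdot)=\|\eta+w-f(\cdot)\|^2$, the triangle inequality
and~\eqref{eq:quiet} give $\|f(\hat\theta_t)-\eta\|\le\mu A_j/8$.
By homogeneity, $\hat\psi(s)=-\Psi_{\hat\theta_t}(x_j(s))$ satisfies
\[
 |\hat\psi(i\varsigma)-\psi(i\varsigma)|\le\mu/8,\qquad0\le i\le2n+1 .
\]

\textit{Step 4: forced extrapolation.}
The function $\hat\psi$ is continuous and piecewise affine, with at most $n$
breakpoints. For $1\le i\le n$, the second difference of $\psi$ at
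$(2i-1)\varsigma$, with step $\varsigma$, equals $\mu$. That of $\hat\psi$
is at least $\mu/2$. Thus $\hat\psi$ has a breakpoint in each of the $n$
intervals $((2i-2)\varsigma,2i\varsigma)$, and it is affine on
$[2n\varsigma,\infty)$. Its slope there is at least
$(n\mu-\mu/4)/\varsigma\ge3\Lambda/16$, and
$\hat\psi((2n+1)\varsigma)\ge0$. Hence
$\hat\psi(\gamma)\ge3\Lambda\gamma/32=3K/2$. By~\eqref{eq:quiet},
\[
 A_{j+1}=\hat\psi(\gamma)A_j+w_{t+1}\ge KA_j .\qedhere
\]
\end{proof}

\subsection{Examples for Theorems~\ref{thm:net}(i) and
\ref{thm:weights}(ii), and Proposition~\ref{prop:res}}\label{app:labels}
\begin{proof}
\textit{A common family.}
When $A/L$ is small, $\Theta$ contains $2A/L$-separated points
$\theta^*,\theta_1,\dots,\theta_M$, with $M=\lfloor c(L/A)^d\rfloor$. Put
\[
 b(\theta)=\max_{1\le i\le M}(1-L\|\theta-\theta_i\|/A)_+,
\]
and let $i(\theta)$ be the least maximizing index. For $0<\delta\le A$ and a
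label $v\in\{1,\dots,M\}$, define
\begin{equation}\label{eq:F}
 F(\theta,v)=b(\theta)\big(\delta-A\one_{\{v=i(\theta)\}}\big).
\end{equation}
This is a sum of $L$-Lipschitz tents on disjoint open balls, so it is
$L$-Lipschitz. Moreover $F(\theta^*,\cdot)=0$, and
\begin{equation}\label{eq:resid}
 \delta-F(\theta,v)
 =\delta(1-b(\theta))+Ab(\theta)\one_{\{v=i(\theta)\}} .
\end{equation}

\textit{Theorem~\ref{thm:weights}(ii).}
Take $A=5$, $\delta\le1$, $f=F(\theta,v)y_t$, and $\eta_t=\delta y_t$.
Let $r_1=2y_0$ and $r_t=0$ afterwards. The estimate depends only on the
record, so one may set $v_t=i(\hat\theta_t)$. For large $y_0$, with
probability at least $1/2$, $|w_{t+1}|\le2^t\delta y_0/8$ for all $t$.
Work on this event. By~\eqref{eq:resid}, $y_1\ge2y_0$.

Suppose that $t\ge1$ and $y_{s+1}\ge2y_s$ for all $s<t$. Let
$S_i=\sum_{s<t:\,v_s=i}a_{s,t}y_s^2$ and $S=\sum_iS_i>0$. Assume that
\begin{equation}\label{eq:light}
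 S_i\le(\delta/40)^2S\quad\text{for some label }i .
\end{equation}
By~\eqref{eq:resid}, the square root of the weighted loss of $\theta_i$ is
at most $5\sqrt{S_i}+\delta\sqrt S/8\le\delta\sqrt S/4$. For any $\theta$
with $b(\theta)\le1/2$, it is at least $3\delta\sqrt S/8$. Hence
$b(\hat\theta_t)>1/2$, and
\[
 y_{t+1}\ge(5/2-\delta/8)y_t\ge2y_t .
\]
For $\delta=40/\sqrt M\le CL^{-d/2}$, condition~\eqref{eq:light} holds for
all weights. The loop therefore diverges.

\textit{Theorem~\ref{thm:net}(i).}
Choose $\rho$-separated points $z_1,\dots,z_M$ in the unit ball of
$\R^{k-1}$, with $M\ge c\rho^{1-k}$. Use the zero network as the true model,
together with the networks
\[
 \Psi_i(x_0,x')=2\delta(x_0)_+
 -10\big(x_0-\rho^{-1}\|x'-x_0z_i\|_1\big)_+,\qquad1\le i\le M .
\]
They share one bias-free architecture with two hidden layers, and they are
$\Lambda$-Lipschitz for $\rho=C/\Lambda$. Represent the label $v$ by the
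features $\frac12(1,z_v)y_t$. For $y_t>0$, the output of $\Psi_i$ is
$(\delta-5\one_{\{v=i\}})y_t$. This is~\eqref{eq:F} with $b\in\{0,1\}$, so
the preceding induction applies to Algorithm~1 with $\epsopt=0$.
Some label is absent from the last $M-1$ steps. As the weights are one and
the outputs at least double, that label has $S_i\le4^{2-M}S$.
Thus~\eqref{eq:light} holds with
$\delta=160\cdot2^{-M}\le\exp(-c\Lambda^{k-1})$.

\textit{Proposition~\ref{prop:res}.}
Take $L=1$ and $\theta^*=0$. For each large $j$, let $F_j$ be the
family~\eqref{eq:F} with $A_j=2^{-j}$, with $M_j$ labels, and with
$\delta_j=8A_j/\sqrt{M_j}$. Assign distinct codes in $[1,2]$ to all pairs
$(j,i)$. Let $F(\theta,u)=F_j(\theta,i)$ if $u$ is the code of $(j,i)$, and
$F(\theta,u)=0$ if $u$ is not a code. Given a small $\delta$, choose the
least $j$ with $\delta_j\le\delta$ and put $\eta=\delta_j$. Since $\delta_j$
has order $A_j^{(d+2)/2}$, one has $A_j^2\ge c\delta^{4/(d+2)}$.

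The label is set through the reference, using the two-step device
of~\cite[Appendix~A]{li}. Start with $u_{-1}=0$. At an even time $t$, the
input $u_{t-1}$ is not a code and all models agree. Select an exact
minimizer $\hat\theta_t$, and let $r_{t+1}=u_t$ be the code of
$(j,i(\hat\theta_t))$. At the next time, keep the same minimizer and use
reference zero. The resulting input has magnitude at most $A_j<1$, so it is
not a code.

After $m$ odd steps, $Q_t(\theta)$ equals the sum of the squares
of~\eqref{eq:resid} over those steps, plus a term independent of $\theta$,
plus a noise cross term. The cross term is $o(m)$ uniformly in $\theta$, by
the proof of Lemma~\ref{lem:hist} with $a_s=\zeta_s=1$. The sum of squares
is at least $m\delta_j^2/4$ if $b(\theta)\le1/2$. At the center $\theta_i$
of the least used label, it is at most $mA_j^2/M_j=m\delta_j^2/64$.
Eventually, therefore, $b(\hat\theta_t)>1/2$ and
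$y_{t+1}-r_{t+1}-w_{t+1}\ge A_j/2$ at every odd time. By~\eqref{eq:mart},
$\liminf_T\mathcal J_T\ge\sigma^2+A_j^2/8$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:kappa}--\ref{lem:del}}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:kappa}}
\begin{proof}
Consider a sequence in a set of diameter $S$. The points with $d_i\ge g$ are
$g$-separated. By~\eqref{eq:pack}, the $j$th largest $d_i$ is at most
$3Sj^{-1/d}$. In particular, $\Gamma$ is finite.

Fix $\ell\ge1$, and cover $L\Theta$ by $M\sim\vol(\Theta)(L/\ell)^d$ disjoint
grid cubes of side $\ell$. Passing to the subsequence in one cube can only
increase the distances $d_i$. The points of a cube other than its last one
thus contribute at most $\Gamma([0,\ell]^d)$. With $S=L\diam\Theta$ and $L$
large, the last points together contribute at most
\[
 \sum_{j\le M}\log(3Sj^{-1/d})\le M\log\big(3S(e/M)^{1/d}\big)
 \le M(\log\ell+C_\Theta).
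\]
Consequently,
\[
 \limsup_{L\to\infty}L^{-d}\Gamma(L\Theta)
 \le\vol(\Theta)\,\ell^{-d}\big(\Gamma([0,\ell]^d)+\log\ell+C_\Theta\big).
\]
Take the lower limit as $\ell\to\infty$. For $\Theta=[0,1]^d$, this shows
that $\kappa_d$ exists and is finite. For general $\Theta$, it gives the
stated bound. The lattice $2\mathbb Z^d$ shows that
$\kappa_d\ge2^{-d}\log2$.

Now let $d=1$. Insert the points into $[0,\ell]$ in reverse order, so that
$d_i$ is the distance from the new point to those already present.
The function $\Phi(s)=2s/e-\log(2s)$ is nonnegative and vanishes at $e/2$.
Assign to a configuration the potential
\[
 \sum_{\text{gaps }s}\Phi(s)+\frac2e\,(\ell-\text{span})\ \ge0,
\]
where the gaps are those between consecutive points. It equals $2\ell/e$ for
a single point. Splitting a gap into lengths $a$ and $b$ lowers it by
$\log\frac{2ab}{a+b}\ge\log\min\{a,b\}$. Adding a point at distance $s$
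outside the span lowers it by $\log(2s)$. Hence
$\Gamma([0,\ell])\le2\ell/e$.

For $\ell=2^me/2$, insert both endpoints and bisect until all gaps equal
$e/2$. Each bisection gives equality above, and the final potential is zero.
Thus $\Gamma([0,\ell])\ge2\ell/e-\log2$, and $\kappa_1=2/e$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hist}}
\begin{proof}
Let $M_t(\theta)=\sum_{s<t}a_s\zeta_sh_s(\theta)w_{s+1}$. For fixed $\theta$,
\eqref{eq:mart} gives $\max_{t\le T}|M_t(\theta)|=o(Z_T)$. Applied to
$|w_{s+1}|-\mathbb E_s|w_{s+1}|$, and with $\zeta_s\ge1$, it also gives
\[
 \sum_{s<T}a_s\zeta_s|w_{s+1}|\le(\sigma+o(1))Z_T .
\]
The functions $M_t/Z_T$, $t\le T$, are thus eventually
$L(\sigma+1)$-Lipschitz. Finite nets of decreasing radius show that
$\max_{t\le T}\sup_\theta|M_t(\theta)|=o(Z_T)$.

Write $S=\sum_{s<t}a_s\zeta_s^2h_s(\hat\theta_t)^2$. Comparison with the loss
of $\theta^*$ and the Cauchy--Schwarz inequality give, uniformly in $t\le T$,
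\[
 S\le2\delta\sqrt{SZ_T}+o(Z_T)\le S/2+(2\delta^2+o(1))Z_T .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}
\begin{proof}
Let $\lambda=(7/8)^{1/p}$ and $m_t=\max_{0\le i<p}\lambda^i|y_{t-i}|$. Then
\[
 \tfrac78\|Y_t\|_\infty\le\lambda m_t,\qquad
 m_t^2\le\zeta_t^2\le2+3m_t^2,\qquad
 m_{t+1}\le\max\{\lambda m_t,|y_{t+1}|\}.
\]
If $g_t<1/2$, then~\eqref{eq:loop} gives
$|y_{t+1}|\le\frac34\|Y_t\|_\infty+\nu_t
\le\max\{\frac78\|Y_t\|_\infty,7\nu_t\}$.
Otherwise $|y_{t+1}|\le\frac32|\Delta_t|+\nu_t$. In both cases,
\[
 m_{t+1}^2\le\lambda^2m_t^2+49\nu_t^2+5\Delta_t^2\one_{\{g_t\ge1/2\}} .
\]
Since $\nu_t\ge1$, the sequence $V_t=2+\En_t+3m_t^2/(1-\lambda^2)$ has the
required properties.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:del}}
\begin{proof}
Move the latest remaining time $t$ into $I'$, and delete all earlier times
$s$ with $|h_s(\hat\theta_t)|>\epsilon$. Repeat until no time remains.
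Each repetition removes weight at most $\bar\mu+B/\epsilon^2$, and any time
selected afterwards satisfies $|h_s(\hat\theta_t)|\le\epsilon$.
\end{proof}

\end{document}
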